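# Collective Stochastic Discrete Choice with Unmatched Noise: The Complexity of the Min-LQG Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Min-LQG game, each of many agents steers a linear stochastic system in $\mathbb R^n$ towards one of $l$ destinations while staying close to the population mean. The known explicit solution requires the noise covariance to be a multiple of the matrix $BR^{-1}B'$ that prices control. We determine the computational cost of dropping this matching condition, for fully actuated agents with nondegenerate noise. Let $\kappa$ be the condition number of one of these matrices relative to the other. We give a randomized algorithm that computes an agent's optimal cost, its choice probabilities and a feedback law to accuracy $\epsilon$ in
$$(n/\epsilon)^{O(1)}\,l^{O(\sqrt\kappa)}\,\exp O(\kappa\log^2(\kappa\Theta))$$
real operations, given the single-destination LQG solutions. Here $\Theta$ is the integrated rate of the closed-loop system plus a logarithmic measure of the spread of the destinations. For a uniform population, the algorithm also yields an approximate Nash equilibrium and the way the population splits. Conversely, under the randomized Gap-ETH, time $l^{\Omega(\sqrt\kappa)}$ is necessary for every large $\kappa$, already for single integrators and constant accuracy. When $\kappa$ is unrestricted, computing the optimal cost to inverse polynomial accuracy is NP-hard.

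## I. Introduction

Discrete choice models are used because they predict how a population divides among its alternatives. In the logit model [2] the prediction is a formula, and with peer effects it is a finite-dimensional fixed point [3]. Salhab, Malhamé and Le Ny [1] introduced a dynamic model, the Min-LQG game, in which choosing an alternative means moving to it against noise and at a cost. They showed that the best response is a logit-like mixture of LQG controllers, and that the mean field equilibria are fixed points of a map on choice distributions. Symmetry breaking in the scalar version has since been proved in [4].

Two restrictions limit the use of this model. The best response formula needs the matching condition $BR^{-1}B'=\eta\sigma\sigma'$, which is automatic for $n=1$ and exceptional otherwise. The method of [1] for computing an equilibrium covers one dimension and two alternatives. It is therefore natural to ask whether the model remains solvable with many dimensions, many alternatives and unmatched noise.

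The matching condition also underlies path integral control [5], and there have been several attempts to do without it. Satoh, Kappen and Saeki [7] iterate path integrals. Teter and Halder [8] identify the nonlinear terms that survive the Hopf–Cole transformation, and Bondar et al. [9] propose a Sinkhorn-type scheme for the resulting steering problem. Nonlinear Monte Carlo methods [10], [11] solve classes of gradient-dependent parabolic equations at a cost polynomial in the dimension and the inverse accuracy. In [10], the horizon and the Lipschitz constants of the nonlinearity stay bounded as the dimension grows. In a choice problem those constants grow with the separation of the destinations relative to the noise. We know of no earlier result that determines how the cost of solving a control problem grows with the mismatch.

### A. Methodology and Contributions of This Paper

Section II presents the model and its mismatch ratio $\kappa$. Section III gives a best response algorithm whose exponent in the number of alternatives is $O(\sqrt\kappa)$, and whose exponents in $n$ and $1/\epsilon$ are absolute constants. Section IV uses it to compute equilibria of uniform populations. Section V shows that, under Gap-ETH, the order $\sqrt\kappa$ cannot be improved.

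The algorithm minimizes an exponential moment of a hedged payoff. This auxiliary problem is convex in the control at each step, and policy iteration needs only $O(\kappa\log(\kappa\Theta\log(2l/\epsilon)))$ rounds. The iteration starts from the value of a slightly noisier problem, which exceeds the desired value by at most $O(\kappa^{-1/2}\log l)$. Exponentiating this gap at rate $2\kappa$ gives the factor $l^{O(\sqrt\kappa)}$.

Several tools come from elsewhere. Exponential criteria were used to shift the matching constant in [6]. We use nested simulation [12], properly weighted samples [13] and entropic smoothing [14]. Section IV rests on the familiar potential structure of mean attraction [15]. The lower bound bundles clauses in the manner of birthday repetition [16].

### B. Notation

As in [1], $\|x\|_Q^2=\frac12x'Qx$. The Euclidean norm is $|\cdot|$. Without a subscript, $\|\cdot\|$ is the operator norm of a matrix or the $L^2$ norm of a function of time. We write $\max z=\max_jz_j$ and $\operatorname{lse}(z)=\log\sum_je^{z_j}$. Coordinates of $z$ may equal $-\infty$; the others are called *live*, and at least one is live. The letters $C$ and $c$ denote absolute constants that may change from line to line.

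## II. Mathematical Model

There are $N$ agents, with independent Brownian motions $w_i$ and i.i.d. square integrable initial states. Their dynamics and costs are
$$dx_i=(Ax_i+Bu_i)\,dt+\sigma\,dw_i,\tag{1}$$
$$J_i=\mathbb E\Big[\int_0^T\big(\|x_i-\bar x\|_Q^2+\|u_i\|_R^2\big)dt+\min_{j\le l}\|x_i(T)-p_j\|_M^2\Big].\tag{2}$$
Here $\bar x=N^{-1}\sum_ix_i$, $Q\succeq0$ and $R,M\succ0$. The $l\ge2$ destinations $p_j\in\mathbb R^n$ are distinct. Controls are progressively measurable and square integrable, and may use independent randomization. An agent's *choice* is the index attaining the minimum in (2). Put $S=BR^{-1}B'$.

**Assumption 1.** The matrix $\sigma$ is invertible and $\sigma\sigma'\preceq S\preceq\kappa\,\sigma\sigma'$.

**Remark 1.** If $\sigma$ is invertible and $B$ has rank $n$, Assumption 1 only fixes the unit of cost. Multiply $Q,R,M$ by the smallest eigenvalue of $\sigma^{-1}S(\sigma')^{-1}$, and let $\kappa$ be the condition number of that matrix. Costs and accuracies below are expressed in this unit. The assumption of [1] is $\kappa=1$.

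## III. The Min-LQG Tracking Problem and the Generic Agent's Best Response

Replace $\bar x$ in (2) by a given continuous path. If $p_j$ were the only destination, the cost-to-go and the optimal control would be
$$V_j(t,x)=\tfrac12x'\Pi(t)x+x'\beta_j(t)+V_j(t,0),\qquad u^{(j)}=-R^{-1}B'(\Pi x+\beta_j),$$
where
$$\dot\Pi=\Pi S\Pi-A'\Pi-\Pi A-Q,\qquad \dot\beta_j=-(A-S\Pi)'\beta_j+Q\bar x,$$
with $\Pi(T)=M$ and $\beta_j(T)=-Mp_j$. It suffices to consider controls in the range of $R^{-1}B'$. Set
$$v_j=-S^{1/2}\beta_j,\qquad q=S^{-1/2}B(u+R^{-1}B'\Pi x),\qquad W=S^{-1/2}\sigma w .$$
The Brownian motion $W$ has covariance $\Sigma$, with $\kappa^{-1}I\preceq\Sigma\preceq I$. Define the *scores* by $Z_j(0)=-V_j(0,x(0))$ and
$$dZ_j=(v_j-q)\cdot dW-\tfrac12|v_j-q|^2dt.\tag{3}$$

By Itô's formula, the sum of $Z_j(t)$, $V_j(t,x(t))$ and the running cost up to time $t$ is a centered martingale that does not depend on $j$. Hence score differences are functions of the state, the choice is $\arg\max_jZ_j(T)$, and the expected cost is $-\mathbb E\max Z(T)$. Let
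$$\Phi(t,z)=\sup_q\mathbb E[\max Z(T)\mid Z(t)=z].$$
The proofs of the next two lemmas are in Appendix A.

**Lemma 1.** The function $\Phi(t,\cdot)$ is convex and nondecreasing, and $\Phi(t,z+c\mathbf 1)=\Phi(t,z)+c$. Moreover:

(i) There is a bounded optimal feedback $q_*$, and under any control
$$d\Phi(t,Z)=(q_*-q)\cdot dW-\tfrac12|q_*-q|^2dt.\tag{4}$$

(ii) The vector $\pi(t,z)$ of optimal choice probabilities is a subgradient of $\Phi(t,\cdot)$, and $q_*=\sum_j\pi_jv_j$. A control with excess cost $e$ has choice probabilities within $\sqrt{2\kappa e}$ of $\pi$ in $\ell^1$.

(iii) If $z^-$ is obtained from $z$ by setting some coordinates to $-\infty$, then
$$e^{\Phi(t,z)}\le e^{\Phi(t,z^-)}+\sum_{j\text{ deleted}}e^{z_j}.$$
Also $\max z\le\Phi(t,z)\le\operatorname{lse}(z)$.

Thus the mixture formula $u_*=\sum_j\pi_ju^{(j)}$ of [1] survives without matching. What is lost is the expression for its weights.

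For $\nu\ge1$, let $\Sigma_\nu$ be obtained from $\Sigma$ by raising to $1/\nu$ every eigenvalue below $1/\nu$. Let $\Phi_\nu$ be the value with covariance $\Sigma_\nu$ and the same $v_j$.

**Lemma 2.** For $\nu\ge2$, we have $\Phi_{\nu/2}\le\Phi_\nu+4\nu^{-1/2}\log l$.

To state the main result, define
$$\omega(t)=\int_0^t\|S^{-1/2}(A-S\Pi)S^{1/2}\|\,ds,$$
$$\Theta=2+\omega(T)+\log\Big(1+T\max_{i,j}|S^{1/2}M(p_i-p_j)|^2\Big).$$
This number does not depend on $\bar x$ or $x(0)$. When $A=Q=0$, we have $\omega(T)=\log(1+T\|S^{1/2}MS^{1/2}\|)$, so $\Theta$ is logarithmic in all the data.

We count real operations. Arithmetic, $\exp$, $\log$ and drawing a uniform or Gaussian variable have unit cost, and diagonalization has polynomial cost. Single-destination LQG data are taken as given: evaluating $V_j$, $v_j$, an integral of a quadratic form in the $v_j$, or $\omega$ or its inverse counts as one operation.

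**Theorem 3.** Under Assumption 1, for $0<\epsilon<1$, there is a randomized algorithm that uses at most
$$\mathcal C(\epsilon)=(n/\epsilon)^C\,l^{C\sqrt\kappa}\exp\big(C\kappa\log^2(\kappa\Theta)\big)\tag{5}$$
operations and does the following for any initial state.

(i) With probability at least $0.9$, it returns the optimal cost within $\epsilon$ and the optimal choice probabilities within $\epsilon$ in $\ell^1$.

(ii) It implements a randomized feedback $u=\sum_ja_j(t)u^{(j)}$, with piecewise constant probability weights $a(t)$, whose expected cost is within $\epsilon$ of the optimum. The bound (5) covers all online computation of the weights.

The proof is in Appendix B. For fixed $\kappa$, the bound is polynomial in $n$, $l$ and $1/\epsilon$, and quasi-polynomial in $\Theta$. No separation or other geometric property of the destinations is needed.

## IV. The Mean Field Fixed Point Problem

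For a probability vector $\lambda$, let $\bar x^\lambda$ be the trajectory of $\dot x=Ax+Bu$, started at $\mathbb Ex_i(0)$, that minimizes
$$\int_0^T\|u\|_R^2\,dt+\Big\|x(T)-\sum_j\lambda_jp_j\Big\|_M^2 .$$
These are the candidate mean paths of [1] for a uniform population. They are affine in $\lambda$, and we count them as LQG data.

Write $|y|_*^2=\mathbb E\int_0^T\|y\|_Q^2dt$, and let $e_1,\dots,e_l$ be the unit vectors. Let $\mathcal J\ge1$ bound every $|\bar x^{e_i}-\bar x^{e_j}|_*^2$, as well as $\mathbb EV_1(0,x_i(0))$ for the path $\bar x^{e_1}$.

**Theorem 4.** Suppose that Assumption 1 holds, that the initial law can be sampled, and that its mean is known. In $\mathcal C(\epsilon/\mathcal J)$ operations, with a larger $C$, a randomized algorithm returns probability vectors $\lambda$ and $\hat\lambda$ for which the following holds with probability at least $0.9$.

Let each of $N\ge2$ agents independently use the feedback of Theorem 3 for the path $\bar x^\lambda$, with accuracy $c(\epsilon/\mathcal J)^2$. Then no agent can lower its cost (2) by more than $\epsilon+C\mathcal J/\sqrt N$, and the law of each agent's choice is within $\epsilon$ of $\hat\lambda$ in $\ell^1$.

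The algorithm iterates the map of [1] from an assumed split to the resulting split. Appendix C shows that the optimal cost decreases along this iteration, so neither contraction nor uniqueness of the equilibrium is needed.

## V. A Matching Lower Bound

We use the randomized Gap Exponential Time Hypothesis [17], [18], in the bounded occurrence form obtained by the linear-size reduction of [19].

**Assumption 2 (Gap-ETH).** There are constants $c_0,\gamma_0,D>0$ such that no randomized algorithm solves the following problem in time $O(2^{c_0m})$. Given a 3-CNF formula with $m$ clauses, in which each variable occurs at most $D$ times, decide whether it is satisfiable or every assignment violates at least $\gamma_0m$ clauses.

For suitable $\gamma_0$ and $D$, this promise problem is NP-hard [19], [20].

**Theorem 5.** Consider instances with $A=Q=0$, $B=R=I$, $T=1$, $x(0)=0$, diagonal $\sigma$ and $M$, rational entries of $O(\log l)$ bits, and $\Theta=O(\log l)$.

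(i) Under Assumption 2, there are $c,\kappa_0>0$ such that the following holds for each $\kappa\ge\kappa_0$. On the instances that satisfy Assumption 1 and have $n\le2l$, no randomized algorithm with running time $O(l^{c\sqrt\kappa})$ approximates the optimal cost within $1$ with probability $2/3$. The same is true for approximating the probability of a given choice within $1/3$.

(ii) If $\kappa$ is part of the input, approximating the optimal cost within $l^{-2}$ is NP-hard.

The proof is in Appendix D. On the instances of (i), the bound (5) is $O_\kappa(l^{C\sqrt\kappa})$, so the two exponents agree up to a constant factor. Since $Q=0$, the agents are decoupled and the optimal choice probabilities are the unique equilibrium split. The lower bound therefore also applies to predicting that split.

## VI. Conclusion

For fully actuated agents with nondegenerate noise, the Min-LQG model remains polynomially solvable in the dimension and the number of alternatives when the mismatch is bounded. Under Gap-ETH, the exponent in the number of alternatives is of order $\sqrt\kappa$. Our constants are large and we have not analyzed rounding errors, so (5) is a complexity bound and not a practical scheme. Underactuated agents, heterogeneous populations and polynomial dependence on $\Theta$ remain open.

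## Appendix A

### Proof of Lemma 1

The first assertions follow from the definition of $\Phi$.

Subtract $v_1$ from $q$ and from every $v_j$, which leaves (3) unchanged. Then $v_j(t)=\Gamma(t)v_j(T)$ with $\Gamma$ smooth and invertible. Start from $(t_0,z)$, and let $dY=\Gamma'(q\,dt+dW)$ with $Y(t_0)=0$. With $c_j=z_j-\frac12\int_{t_0}^T|v_j|^2ds$,
$$Z_j(t)=c_j+v_j(T)\cdot Y(t)+\tfrac12\int_t^T|v_j|^2ds-\int_{t_0}^t\big(q\cdot dW+\tfrac12|q|^2ds\big).$$
Consider the uniformly parabolic equation
$$\phi_t+\tfrac12\operatorname{Tr}(\Gamma'\Sigma\Gamma D^2\phi)+\tfrac12|\Gamma\nabla\phi|^2=0,\qquad \phi(T,y)=\max_j\big(c_j+v_j(T)\cdot y\big).$$
It has a continuous solution that is smooth for $t<T$ and has bounded gradient [21, Ch. IV]. By verification,
$$\Phi(t,Z)=\phi(t,Y)-\int_{t_0}^t\big(q\cdot dW+\tfrac12|q|^2ds\big).$$
Itô's formula gives (4) with $q_*=\Gamma\nabla\phi$.

Under $q_*$ the vector $Y(T)$ has a density, so ties have probability zero. Using the same control from $z+d$ gives $\Phi(t,z+d)\ge\Phi(t,z)+\pi\cdot d$. Consequently $\nabla\phi=\sum_j\pi_jv_j(T)$.

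By (4), the excess cost of $q$ is $e=\frac12\mathbb E\int|q-q_*|^2dt$. By Girsanov's theorem, the law of $Y$ under $q$ has relative entropy at most $\kappa e$ with respect to the optimal law. Pinsker's inequality completes (ii).

Since $\Sigma\preceq I$, the processes $e^{Z_j}$ and $e^{\Phi(t,Z^-)}$ are supermartingales under every control. Jensen's inequality gives the upper bounds in (iii). The controls $q=v_j$ give the lower bound. ∎

### Proof of Lemma 2

Normalize $\max z=0$. Write the noise of covariance $\Sigma_{\nu/2}$ as $W+W''$, where $W$ has covariance $\Sigma_\nu$ and $W''$ is independent with covariance at most $I/\nu$. Use the control $q$ that is optimal for $W+W''$, and let $J$ be its choice. Let $I_j=\int|v_j-q|^2dt$. Let $M_j$ and $M_j''$ be the integrals of $v_j-q$ against $W+W''$ and $W''$.

Since $\mathbb E\exp(M_j/2-I_j/8)\le1$ for every $j$, we have $\mathbb E(M_J-I_J/4)\le2\log l$. Therefore
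$$0\le\Phi_{\nu/2}\le\mathbb E(M_J-I_J/2)\le2\log l-\tfrac14\mathbb EI_J,$$
and $\mathbb EI_J\le8\log l$. Similarly, $\mathbb E\exp(sM_j''-s^2I_j/(2\nu))\le1$ gives
$$\mathbb EM_J''\le(1/s+4s/\nu)\log l .$$
Removing $W''$ from the scores leaves a randomized control for the problem with noise $W$, and randomization does not help by (4). Hence $\Phi_{\nu/2}\le\Phi_\nu+\mathbb EM_J''$. Take $s=\sqrt\nu/2$. ∎

## Appendix B

This appendix proves Theorem 3. Put $L=C_*\kappa\Theta\log(2l/\epsilon)$, and write $\tilde O(X)$ for a quantity bounded by $L^C|X|$. The exponents hidden in $\tilde O$ are fixed first, then a large constant $C_1$, then $C_2$, and finally $C_*$. Exponents in operation counts do not depend on $C_*$.

An *action* is a probability vector $a$ on the live indices. It means using $q=v_a:=\sum_ja_jv_j$. We write $Z^a$ for the scores at time $t'$ when $a$ is held from $(t,z)$.

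An *upper function* is a function $U(t,z)$ that is convex and nondecreasing in $z$ and satisfies
$$U(t,z+c\mathbf 1)=U(t,z)+c,\qquad \max z\le U\le\operatorname{lse}(z),\qquad \mathbb EU(t',Z^a)\le U(t,z)$$
for all $a$ and $t<t'$. Both $\Phi$ and $\operatorname{lse}$ are upper functions. By Jensen's inequality, $\Phi_{\nu/2}$ is an upper function for the covariance $\Sigma_\nu$.

**Proposition 6.** Let $1\le\nu\le2\kappa$ and $\nu^{-1}I\preceq\Sigma\preceq I$. Let $U\le\Phi+4\nu^{-1/2}\log l$ be an upper function that can be evaluated anywhere within $(lL)^{-C_2}$, with probability $3/4$, in $c_U$ operations. Let $e^{-L}\le\delta\le1/20$.

From any $(t_0,z)$, there is a randomized controller with piecewise constant actions that also outputs a number $\hat Z\le\max Z(T)$ such that
$$\mathbb P(|\hat Z-\Phi(t_0,z)|>\delta)\le\delta,\qquad \mathbb E(\Phi(t_0,z)-\hat Z)^+=\tilde O(\sqrt\delta).$$
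A run takes at most $(c_U+n^C)\,l^{C\sqrt\nu}\delta^{-C}L^{C\nu\log(L)}$ operations.

### Proof of Theorem 3 from Proposition 6

Apply the proposition to $\Sigma_\nu$ for $\nu=1,2,4,\dots$, up to the first $\nu\ge\kappa$, for which $\Sigma_\nu=\Sigma$. Take $U=\operatorname{lse}$ at the first stage and $U=\Phi_{\nu/2}$ afterwards, as Lemma 2 permits.

One simulated run of a stage with $\delta=(lL)^{-C_2}$ evaluates $U$ for the next stage. At the last stage take $\delta=(\epsilon/L)^C$. This gives the cost estimate, and a feedback with excess cost at most $c\epsilon^2/\kappa$. By Lemma 1(ii), $O(l/\epsilon^2)$ runs estimate the choice probabilities.

The sums of $\sqrt\nu$ and of $\nu$ over the stages are geometric. The total cost is therefore at most $(n/\epsilon)^Cl^{C\sqrt\kappa}\exp(C\kappa\log^2L)$. Finally,
$$C\kappa\log^2X\le X+C'\kappa\log^2(2\kappa)\qquad(X\ge1).$$
Taking $X=\log(2l/\epsilon)$ gives (5). ∎

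The rest of this appendix proves Proposition 6. We take $t_0=0$, $\eta=2\nu$ and $\theta=1-1/\eta$.

### 1) Blocks and deletion

Every difference $d=v_i-v_j$ satisfies
$$|d(t)|\le e^{|\omega(t)-\omega(s)|}|d(s)|,\qquad T|d(t)|^2\le e^{2\Theta}.$$
Cut $[0,T]$ into at most $\Theta$ pieces, on each of which $\omega$ increases by at most $1$. Let $H=1000L^2$, and divide each piece into *blocks* as follows. In a piece starting at $s$, the first block has length $Te^{-2\Theta}/H$, and a later block starting at $\tau$ has length $(\tau-s)/(e^2H)$. The last block is truncated. There are $\tilde O(1)$ blocks, and each block $[\tau,\tau']$ satisfies
$$(\tau'-\tau)|d(\tau)|^2\le H^{-1}\Big(1+\int_0^\tau|d|^2dt\Big).\tag{6}$$

At the start of a block, let the *leader* $i$ be the first live index with the largest score. Delete, by setting its score to $-\infty$, every $j$ with
$$(\tau'-\tau)|v_j(\tau)-v_i(\tau)|^2>1/30.$$
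Since $4e^2<30$, the survivors satisfy $(\tau'-\tau)|v_j-v_k|^2\le1$ throughout the block. If the block is divided into $r^{-2}$ equal *cells*, then $\|v_j-v_k\|\le r$ on each cell.

The output $\hat Z$ is the largest surviving score at time $T$.

### 2) Estimates on one cell

Fix $z$ and an interval $[t,t']$ on which $\|v_j-v_k\|\le r\le L^{-C_1}$ for all live $j,k$. Write $P^af=\mathbb Ef(Z^a)$. On the live coordinates, $\|Z^a-z\|_\infty$ has $L^p$ norm at most $Cr\sqrt{p+\log l}$.

Call $f$ *tame* if $f(z+c\mathbf 1)=e^{\eta c}f(z)$ and $e^{\eta\max z}\le f(z)\le e^{L+\eta\max z}$. Since $\eta\Sigma\succeq I$, following the coordinate of the leader gives
$$P^ae^{\eta\max}\ge e^{\eta\max z}.\tag{7}$$

Let $G=\eta I-\Sigma^{-1}\succ0$. For actions $a$ and $b$, put
$$d=v_b-v_a,\qquad X=-\int_t^{t'}Gd\cdot dW,\qquad g=\int_t^{t'}d\cdot Gd\,ds .$$
In terms of $\tilde W=W+\int d\,ds$, the vector $Z^b$ equals $Z^a(\tilde W)$ plus the common term $-\int d\cdot d\tilde W+\frac12\|d\|^2$. Girsanov's theorem therefore gives, for tame $f$,
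$$P^bf=\mathbb E\big[f(Z^a)e^{X+g/2}\big],\qquad \mathbb EX^2\le(\eta-1)g=\tilde O(r^2).\tag{8}$$
The inequality holds because $\Sigma G\preceq(\eta-1)I$. The integrand in (8) is convex in $b$.

Let $\hat f=f(Z^a)/P^af$. By (7), $\mathbb E\hat f^2\le Ce^{2L}$. Hence $\mathbb E\hat f^{1+1/L}\le(\mathbb E\hat f^2)^{1/L}\le C$, and Hölder's inequality gives
$$\mathbb E\big[\hat f|X|^ke^{|X|}\big]=\tilde O(r^k)\quad(k\le4),\qquad P^bf/P^af=1+\tilde O(r).\tag{9}$$

For an upper function $U$, define
$$\tilde U(t,z)=\inf_w\{U(t,z-w)+\rho\operatorname{lse}(w/\rho)\},\qquad\rho=\sqrt r .$$
This function is nondecreasing and commutes with adding constants, so it is $1$-Lipschitz for $\|\cdot\|_\infty$. Also $U\le\tilde U\le U+\sqrt r\log l$.

**Lemma 7.** We have $\min_aP^ae^{\eta\tilde U(t',\cdot)}\le e^{\tilde O(r^3)}e^{\eta\tilde U(t,z)}$.

*Proof.* Taking the infimum over $w$ preserves the inequality $\mathbb E\tilde U(t',Z^a)\le\tilde U(t,z)$. The convex conjugate of $\tilde U$ is that of $U$ plus $\rho\sum_ja_j\log a_j$, so it is $\rho$-strongly convex for the $\ell^1$ norm. Thus $a=\nabla\tilde U(t',z)$ exists, is an action, and satisfies
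$$0\le\tilde U(t',z+y)-\tilde U(t',z)-a\cdot y\le\|y\|_\infty^2/(2\rho).$$
For this action, $a\cdot(Z^a-z)$ is deterministic. So $\eta\tilde U(t',Z^a)$ is a constant plus a variable $Y$ with $0\le Y\le\eta\|Z^a-z\|_\infty^2/(2\rho)$. Finally,
$$\log\mathbb Ee^Y\le\mathbb EY+\mathbb E[Y^2e^Y]=\mathbb EY+\tilde O(r^4/\rho^2).\qquad∎$$

The next lemma says that an action which is nearly optimal for $f$ remains good for a geometric mean of $f$ and any regular function.

**Lemma 8.** Let $f$ and $h$ be tame, with $\log h$ being $\eta$-Lipschitz for $\|\cdot\|_\infty$. If $P^af\le e^{r^4}\min_bP^bf$, then
$$P^a(f^\theta h^{1-\theta})\le e^{\tilde O(r^3)}(P^af)^\theta\big(\min_bP^bh\big)^{1-\theta}.$$

*Proof.* Let $b$ minimize $P^bh$, and use the notation of (8), with $\hat h=h(Z^a)/P^ah$. Put
$$\Delta=\log(P^ah/P^bh)=-\log\mathbb E[\hat he^{X+g/2}].$$
We must show that
$$\mathbb E[\hat f^\theta\hat h^{1-\theta}]\le e^{-(1-\theta)\Delta+\tilde O(r^3)}.\tag{10}$$
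The Lipschitz property gives $\mathbb E(\hat h-1)^2=\tilde O(r^2)$. By Jensen's inequality, $\Delta\le-\mathbb E[\hat hX]\le\tilde O(r^2)$.

If the Rényi divergence $D_\theta=(\theta-1)^{-1}\log\mathbb E[\hat f^\theta\hat h^{1-\theta}]$ is at least $\Delta$, then (10) holds. Otherwise, since $\theta\ge1/2$ and Rényi divergences increase with their order,
$$\mathbb E\big(\hat f^{1/2}-\hat h^{1/2}\big)^2\le D_{1/2}\le D_\theta=\tilde O(r^2).$$
Then $\mathbb E(\hat f^{1/2}-1)^2=\tilde O(r^2)$. Cauchy–Schwarz and (9) give
$$\mathbb E[\hat fX^2]=\mathbb EX^2+\tilde O(r^3).$$

Compare $a$ with the action $(1-r)a+rb$. By (8) and (9),
$$e^{-r^4}\le\mathbb E\big[\hat fe^{rX+r^2g/2}\big]=1+r\,\mathbb E[\hat fX]+\tilde O(r^4),$$
so $\mathbb E[\hat fX]\ge-\tilde O(r^3)$. With $s=(1-\theta)/\theta=1/(\eta-1)$, a Taylor expansion and (8) now give
$$\mathbb E[\hat fe^{-sX}]\le1+\tfrac12s^2\mathbb EX^2+\tilde O(r^3)\le e^{sg/2+\tilde O(r^3)}.$$
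By Hölder's inequality,
$$\mathbb E[\hat f^\theta\hat h^{1-\theta}]\le\big(\mathbb E[\hat fe^{-sX}]\big)^\theta\big(\mathbb E[\hat he^X]\big)^{1-\theta}.$$
Since $\theta s=1-\theta$, this proves (10). ∎

### 3) Policy iteration

**Parameters.** Let $\chi_0=8\sqrt\nu\log l+1$, and define
$$\chi_{k+1}=\min\{(1-\tfrac1{2\eta})\chi_k,\ \chi_k^2\},\qquad \hat\chi_k=\min\{\theta\chi_k,\ \chi_k^2/2\},$$
$$\gamma_{k+1}=\frac{\min(1,\chi_{k+1})}{4\eta}\,e^{\hat\chi_k-\chi_k}.$$
Note that $\hat\chi_k\le(1-\frac1{2\eta})\chi_{k+1}$. Stop at the first index $k_*$ with $\chi_{k_*}\le\delta^4$. Then $k_*=O(\nu\log L)$ and $\chi_{k_*}\ge\delta^8$.

Let $r_k$ be the largest power of $1/2$ not exceeding $(\min(1,\chi_k)/L)^{C_1}$. Let $\mathcal G_k$ be the grid that divides each block into $r_k^{-2}$ cells. These grids are nested.

**Ideal routines.** Some routines below meet a stated specification except with probability $e^{-L^4}$. We call them *certified*. For the analysis, an output that violates its specification is replaced by an exact answer. This defines an ideal algorithm, in which every specification holds surely. All routines read $z$ only through $z-\max z$, and rescale their outputs accordingly.

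**States.** We construct controllers $1,\dots,k_*$. Controller $k$ proposes an action $a^k$ at each time of $\mathcal G_k$, and holds it until the next such time. Only the proposals of the last controller are applied to the system, but the earlier controllers keep running.

A level-$k$ state is $s=(t,z,a^1,\dots,a^k)$, with $z$ recorded before any deletion at time $t$. Actions just proposed at time $t$ are required to meet their specifications.

For $[t,t']$ inside a cell of $\mathcal G_k$, extend $P^b$ to states as follows. Delete indices if $t$ starts a block. Move the scores to $Z^b$. Then, in increasing order of $i$, let each controller $i$ with $t'\in\mathcal G_i\setminus\{T\}$ make a new proposal from $(t',Z^b,a^1,\dots,a^{i-1})$.

The estimates of part 2 apply to tame functions of states, after averaging over the new proposals given $Z^b$. Lemma 8 is preserved by concavity of $f\mapsto f^\theta$. Deletion preserves $\max z$ and can only decrease $\tilde U$ and $\tilde\Phi$, so (7) and Lemma 7 remain valid.

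**Level 0.** At times of $\mathcal G_1$, take a certified estimate $\hat U$ of $\tilde U(t,z)$ within $r_1^3/\eta$, where $\tilde U$ uses $r=r_1$. Define
$$F_0(t,z)=\mathbb Ee^{\eta\hat U+r_1^3}.$$
Then $e^{\eta\tilde U}\le F_0\le e^{2r_1^3}e^{\eta\tilde U}\le e^{\chi_0+\eta\Phi}$. Lemma 7 gives $\min_bP^bF_0\le e^{\tilde O(r_1^3)}F_0$ on the cells of $\mathcal G_1$. Off the grid, set $F_0(t,z)=F_0(t^+,z)$, where $t^+$ is the next grid time.

**Induction.** For $k\ge1$ we construct tame functions $F_k$ of level-$k$ states such that:

- (a) $e^{\eta\max z}\le F_k\le e^{\chi_k+\eta\Phi(t,z)}$;
- (b) $P^{a^k}F_k\le F_k$ on every interval inside a cell of $\mathcal G_k$, with equality if $t\notin\mathcal G_k$;
- (c) $\gamma_k/2\le F_k/F_{k-1}\le8$.

The bounds required for tameness follow from (a), because $\chi_0+\eta\log l\le L$.

Given $F_k$, write $r=r_{k+1}$, $\gamma=\gamma_{k+1}$ and $h=e^{\eta\tilde\Phi}$, where $\tilde\Phi$ uses this $r$. On each cell of $\mathcal G_{k+1}$, controller $k+1$ returns a certified action $a$ with
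$$P^aF_k\le e^{r^4}\min_bP^bF_k.\tag{11}$$
By (b), or its level-0 substitute, and by Lemmas 7 and 8, there is $\varepsilon=\tilde O(r^3)$, with $\varepsilon\ge r^3$, such that
$$P^aF_k\le e^\varepsilon F_k,\qquad P^a(F_k^\theta h^{1-\theta})\le(P^aF_k)^\theta(e^\varepsilon h)^{1-\theta}.\tag{12}$$

Let $n_t$ be the number of cells remaining at time $t$, so that $\varepsilon n_t=\tilde O(r)$. Let $Y_{k+1}(s)$ be the expectation of $e^{\eta\hat Z}$ when the proposals of controller $k+1$ are applied from $s$ onwards. Define
$$F_{k+1}=Y_{k+1}+\gamma e^{\varepsilon n_t}F_k\qquad\text{on }\mathcal G_{k+1}.$$
Off the grid, define $F_{k+1}=P^{a^{k+1}}F_{k+1}$, with the transition taken to the next grid time.

Property (b) follows from (12), and the lower bound in (a) follows from (7). By (12), $Y_{k+1}\le e^{\varepsilon n_t}F_k$, so $\gamma\le F_{k+1}/F_k\le4$ on the grid. Off the grid, $P^{a^{k+1}}F_k$ is within a factor $2$ of $F_k$. For $k\ge1$ this follows from (9) and (b), and for $k=0$ from the Lipschitz property of $\tilde U$. This proves (c).

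It remains to prove the upper bound in (a). Let $\mathcal R=e^{\chi_k}$, so that $F_k\le\mathcal Rh$ on $\mathcal G_{k+1}$. Set
$$\psi(f,h)=\alpha f^\theta h^{1-\theta}-(\alpha-1)f,\qquad \alpha=(1-\theta\mathcal R^{\theta-1})^{-1}.$$
This function is homogeneous of degree one and increasing in $h$. It is nondecreasing in $f$ for $f\le\mathcal Rh$, and $\psi(f,f)=f$. Hence (12) gives
$$P^a\psi(F_k,h)\le\psi(P^aF_k,e^\varepsilon h)\le e^\varepsilon\psi(F_k,h).$$
At time $T$, both $F_k$ and $h$ are at least $e^{\eta\max z}$, and so is $\psi(F_k,h)$. Backward induction gives
$$Y_{k+1}\le e^{\varepsilon n_t}\psi(\mathcal R,1)\,h.$$
Moreover,
$$\psi(\mathcal R,1)=\frac{(1-\theta)\mathcal R}{\mathcal R^{1-\theta}-\theta}\le\min\Big\{\mathcal R^\theta,\frac{\mathcal R}{1+\chi_k}\Big\}\le e^{\hat\chi_k}.$$
On the grid, therefore,
$$F_{k+1}\le e^{\tilde O(\sqrt r)}\big(e^{\hat\chi_k}+\gamma e^{\chi_k}\big)e^{\eta\Phi}.$$
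The same bound holds off the grid, since $P^ae^{\eta\Phi}\le e^{\tilde O(r)}e^{\eta\Phi}$ for every action. Our choices of $\gamma$ and $r$ make the right side at most $e^{\chi_{k+1}+\eta\Phi}$.

### 4) Implementation

We use three standard facts.

- A median of means estimates a positive mean $\mu$ within a factor $e^{\zeta}$, $\zeta\le1$, with failure probability $p$, from $O(\zeta^{-2}\log(1/p))$ samples of second moment $O(\mu^2)$.
- Consider a convex function on the simplex, with unbiased subgradient samples whose $\ell^\infty$ norms have second moment at most a known $\mathcal M^2$. Then $m$ steps of entropic mirror descent give expected error $O(\mathcal M\sqrt{\log l/m})$ [22].
- A convex Lipschitz function on a cube can be minimized within $\zeta$, with constant probability, from polynomially many evaluations of inverse polynomial accuracy. The polynomials are in the dimension, the side length, the Lipschitz constant and $1/\zeta$ [23].

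A *weighted sample* of a law $\mu$ is a pair $(w,y)$ with $w>0$ and $\mathbb E[w\varphi(y)]=\mu(\varphi)$ for all $\varphi\ge0$. Its *spread* for a positive function $f$ is $\mathbb E[w^2f(y)^2]/\mu(f)^2$.

Spread can be reduced by resampling. Take $m$ independent copies of spread at most $\mathcal A$, with certified estimates $\tilde f_i$ of $f(y_i)$ within a factor $e^\zeta$. Select an index $I$ with probability proportional to $w_I\tilde f_I$, and return $y_I$ with weight $m^{-1}\sum_iw_i\tilde f_i/\tilde f_I$. Averaging over $I$ shows that this is a weighted sample of $\mu$, with spread at most
$$\frac{e^{2\zeta}}{\mu(f)^2}\,\mathbb E\Big(\frac1m\sum_iw_if(y_i)\Big)^2\le e^{2\zeta}(1+\mathcal A/m).\tag{13}$$

At each level we maintain two routines:

- $\mathsf E_k$, a nonnegative unbiased estimator of $F_k(s)$ with second moment at most $2F_k(s)^2$;
- $\mathsf S_k$, a weighted sampler of any transition $P^b$, with spread at most $2$ for $F_k$.

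The sampled transition includes the Gaussian variables $\int v_j\cdot dW$ and $\int Gv_j\cdot dW$. Let $c_k$ bound the cost of these routines and of controllers $1,\dots,k$.

**Level 0.** In the definition of $\tilde U$, normalize $\max w=0$. Raising every coordinate of $w$ to at least $-\rho\log(l/\zeta)$ increases the objective by at most $\rho\zeta$. Thus the third fact computes $\hat U$, and $\mathsf E_0=e^{\eta\hat U+r_1^3}$. For $\mathsf S_0$, use plain sampling with $w=1$; the Lipschitz property of $\tilde U$ bounds its spread. Hence $c_0\le(lL)^C(c_U+n^C)$.

**Controller $k+1$.** Fix a reference action $a$. Draw $(w,s')$ from $\mathsf S_k$ for $P^a$, and let $\hat F=\mathsf E_k(s')$. By (8), the function $b\mapsto w\hat Fe^{X+g/2}$ is convex and has mean $P^bF_k$. Multiply it by the indicator of the event
$$\max_{j\text{ live}}\Big|\int G(v_j-v_a)\cdot dW\Big|\le1 .$$
The complementary event has probability at most $2l\exp(-1/(2\eta^2r^2))$. By Hölder's inequality and $\mathbb E\hat f^2\le Ce^{2L}$, this truncation changes the mean by at most $r^5P^aF_k$.

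The truncated function has gradient of $\ell^\infty$ norm at most $Cw\hat F$, whose second moment is $O((P^aF_k)^2)$. Estimate $P^aF_k$ to set the step size, and run mirror descent. Repeat $O(L^4)$ times, and keep the best action according to median-of-means estimates. By (9), this achieves (11) with $(L/r)^C$ calls to level $k$.

**Estimator $\mathsf E_{k+1}$.** From a grid state, simulate controller $k+1$ up to time $T$. On each cell use a weighted transition with spread at most $e^\varepsilon$ for $F_k$, obtained from $\mathsf S_k$ by (13). The product of the weights and $e^{\eta\hat Z}$ is unbiased for $Y_{k+1}$. By (12) and backward induction, its second moment is at most $e^{3\varepsilon n_t}F_k^2$. Add $\gamma e^{\varepsilon n_t}\mathsf E_k$.

From a state off the grid, first use $\mathsf S_k$ to reach the next grid time, and call controller $k+1$ there. In both cases the second moment is $O(F_k^2)$, which is $O(\gamma^{-2}F_{k+1}^2)$ by (c). Average $C\gamma^{-2}$ copies.

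**Sampler $\mathsf S_{k+1}$.** Call $\mathsf S_k$, and update $a^{k+1}$ if a new proposal is due. By (c), the spread for $F_{k+1}$ is $O(\gamma^{-2})$. Reduce it to $2$ by (13), using $\mathsf E_{k+1}$.

**Total cost.** These constructions give $c_{k+1}\le(L/(r_{k+1}\gamma_{k+1}))^Cc_k$. When $\chi_k\ge2$, we have $\chi_k-\hat\chi_k=2(\chi_k-\chi_{k+1})$. Hence
$$\sum_k(\chi_k-\hat\chi_k)\le2\chi_0+2k_*.$$
Since $\chi_k$ is squared at each step once it is below $1/2$,
$$\prod_k\min(1,\chi_k)^{-1}\le4^{k_*}\delta^{-16}.$$
A complete run therefore costs at most $c_0e^{C\chi_0}\delta^{-C}L^{Ck_*}$, as claimed.

The same recursion bounds the number of certified calls by $e^{L^3}$. The actual and ideal algorithms thus agree except with probability at most $e^{-10L}$.

### 5) Accuracy

Normalize $\Phi(0,z)=0$, so that $z_j\le0$ for all $j$. For the ideal algorithm, (a) gives
$$\mathbb Ee^{\eta\hat Z}\le e^{\delta^4}.\tag{14}$$
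We next show that deletion loses almost nothing.

Let $I_j(t)=\int_0^t|v_j-q|^2ds$. The process $\exp(Z_j/2+I_j/8)$ is a supermartingale. So, outside an event of probability at most $le^{-L^2/2}$,
$$Z_j(t)\le L^2-I_j(t)/4\qquad\text{for all }j\text{ and }t.$$
Suppose this holds, and that a live index $j$ has $Z_j(\tau)\ge-L^2$ at the start of a block. The leader $i$ then has the same property, so $I_i(\tau),I_j(\tau)\le8L^2$. Hence $\int_0^\tau|v_i-v_j|^2dt\le32L^2$, and (6) shows that $j$ is not deleted. Thus only scores below $-L^2$ are deleted.

Let $\Phi_-$ and $\Phi_+$ be the values of $\Phi$ at the live scores just before and just after a deletion. By Lemma 1(iii), (7) and (14),
$$\mathbb Ee^{2\nu\Phi_-}\le l^\eta\,\mathbb Ee^{\eta\hat Z}\le2l^\eta .$$
Outside the exceptional event, Lemma 1(iii) gives
$$e^{\nu\Phi_-}-e^{\nu\Phi_+}\le\nu le^{-L^2}e^{(\nu-1)\Phi_-}.$$
On the exceptional event, use Cauchy–Schwarz. Summing over the $\tilde O(1)$ blocks, the total expected decrease of $e^{\nu\Phi}$ at deletions is at most $e^{-10L}$.

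Between deletions, $e^{\nu\Phi}$ is a submartingale, by (4) and $\nu\Sigma\succeq I$. Therefore $\mathbb Ee^{\nu\hat Z}\ge1-e^{-10L}$. Together with (14) and $\eta=2\nu$, this gives
$$\mathbb E(e^{\nu\hat Z}-1)^2\le3\delta^4.$$
Thus $\mathbb P(|\hat Z|>\delta)\le12\delta^2$ for the ideal algorithm, and this probability is at most $\delta$ for the actual one.

Finally, under any actions on live indices, the leader $i$ of a block satisfies $\|v_i-q\|\le1$ on that block. The largest live score therefore decreases during the block by at most $1/2$ plus a martingale increment of variance at most $1$. Since $\max z\ge-\log l$, the negative part of $\hat Z$ has $L^2$ norm $\tilde O(1)$. Cauchy–Schwarz gives $\mathbb E(-\hat Z)^+=\tilde O(\sqrt\delta)$. This proves Proposition 6. ∎

## Appendix C

### Proof of Theorem 4

Let $J(u,\bar x)$ be the expected tracking cost, and let $\mathcal E(\lambda)=\inf_uJ(u,\bar x^\lambda)$. By Minkowski's inequality, $\sqrt{J(u,\cdot)}$ is $1$-Lipschitz for $|\cdot|_*$. Hence
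$$0\le\mathcal E\le4\mathcal J,\qquad|\mathcal E(\lambda)-\mathcal E(\lambda')|\le4\mathcal J|\lambda-\lambda'|_1.$$

Let a control $u$ have mean $\hat u$, mean state $\hat x$ and choice distribution $\lambda'$. Splitting each square into a variance and a squared mean gives
$$J(u,\bar x)=\mathcal V+|\hat x-\bar x|_*^2+\int_0^T\|\hat u\|_R^2\,dt+\Big\|\hat x(T)-\sum_j\lambda_j'p_j\Big\|_M^2 .$$
Here $\mathcal V$ depends only on the centered state, the centered control and the choice. Keep these three, and replace $\hat u$ by the control that defines $\bar x^{\lambda'}$. This shows that
$$\mathcal E(\lambda')\le J(u,\bar x)-|\hat x-\bar x|_*^2.\tag{15}$$

Put $\delta=c(\epsilon/\mathcal J)^2$ and $\lambda_0=e_1$. Given $\lambda_i$, take the $\delta$-optimal feedback of Theorem 3 for $\bar x^{\lambda_i}$. Let $\hat x_i$ and $\lambda_i'$ be its mean state and choice distribution. Let $\lambda_{i+1}$ be the empirical choice distribution of $\lceil l/\delta^2\rceil$ simulated agents, so that $\mathbb E|\lambda_{i+1}-\lambda_i'|_1\le\delta$. By (15), $d_i=|\hat x_i-\bar x^{\lambda_i}|_*$ satisfies
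$$d_i^2\le\mathcal E(\lambda_i)-\mathcal E(\lambda_{i+1})+\delta+4\mathcal J|\lambda_{i+1}-\lambda_i'|_1 .$$

Choose $i$ uniformly among the first $\lceil1/\delta\rceil$ indices, and return $\lambda=\lambda_i$ and $\hat\lambda=\lambda_{i+1}$. Telescoping gives $\mathbb Ed_i^2\le6\mathcal J\delta$. With probability at least $0.9$, we therefore have $d_i^2\le120\mathcal J\delta$ and $|\hat\lambda-\lambda_i'|_1\le20\delta$.

In the $N$-agent game, let $y$ be the average state of the agents other than agent $1$. It is unaffected by a deviation of agent $1$. By independence,
$$|y-\bar x^\lambda|_*\le\varrho:=d_i+\sqrt{5\mathcal J/(N-1)} .$$
Also $x_1-\bar x=(1-1/N)(x_1-y)$. By Minkowski's inequality, the prescribed feedback gives
$$\sqrt{J_1}\le\sqrt{\mathcal E(\lambda)+\delta}+\varrho,$$
while every deviation gives
$$\sqrt{J_1}\ge(1-1/N)\big(\sqrt{\mathcal E(\lambda)}-\varrho\big).$$
The gain from deviating is thus at most $C\mathcal J(\sqrt\delta+N^{-1/2})$. ∎

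## Appendix D

This appendix proves Theorem 5. Constants here may depend on $c_0$, $\gamma_0$ and $D$.

### 1) A static problem

Let $K=2^g$ be large. Distribute the $m$ clauses in an array with $b=\lceil m/(gK)\rceil$ rows and $K$ cells per row, placing at most $g$ clauses in each cell. In both applications below, $m\ge bgK/4$.

Represent a satisfying assignment of a clause $\mathsf c$ by a vector $s_{\mathsf c}$, with entries $\pm1$ on the variables of the clause and $0$ elsewhere. An alternative $j$ consists of a *scenario* $e(j)\in\{1,\dots,K\}^b$, which selects one cell in each row, together with a satisfying assignment for each selected clause. These assignments need not agree with one another. Put
$$y_j=\alpha\sum_{\mathsf c\text{ selected}}s_{\mathsf c},\qquad\alpha=\frac1{5D}.$$
Then $|y_j|^2\le bg$. Merge alternatives with equal $e(j)$ and $y_j$. Add an alternative $0$, with $y_0=0$ and a scenario of its own. The number $l$ of alternatives satisfies $2^{bg}\le l\le2^{5bg}$.

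Let $h_{\mathsf c}(x)=\max_{s_{\mathsf c}}s_{\mathsf c}\cdot x$, and let $u_{\rm cell}(x)=\alpha\sum_{\mathsf c\in{\rm cell}}h_{\mathsf c}(x)$. Define
$$f(x)=\log\Big(K^{-b}\sum_{e\ne e(0)}\max_{e(j)=e}e^{y_j\cdot x}\Big)-\frac{|x|^2}2=\sum_{\rm rows}\log\Big(\frac1K\sum_{\rm cells}e^{u_{\rm cell}(x)}\Big)-\frac{|x|^2}2 .$$
Let $d_i$ be the number of occurrences of variable $i$, and put
$$f_1=\frac{\alpha^2}{2K^2}\sum_id_i^2,\qquad \Delta=\frac{\alpha^2\gamma_0m}{4K^2}\ge\frac{c\,bg}K .$$

**Lemma 9.** For large $K$, $\max f\ge f_1$ if the formula is satisfiable. If every assignment violates at least $\gamma_0m$ clauses, then $\max f\le f_1-3\Delta/2$.

*Proof.* At a maximizer $x$, fix maximizing vectors $s_{\mathsf c}$. The resulting smooth minorant of $f$ is stationary at $x$. Hence $x=\alpha\sum_{\mathsf c}w_{\mathsf c}s_{\mathsf c}$, where $w_{\mathsf c}$ is the weight of the cell containing $\mathsf c$ under the distribution proportional to $e^{u_{\rm cell}}$ on its row.

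Let $w_*$ be the largest cell weight. Then $\|x\|_\infty\le\alpha Dw_*$ and $|u_{\rm cell}|\le gw_*/8$. It follows that
$$w_*\le K^{-1}e^{gw_*/4}.$$
Inserting $w_*\le1$ gives $w_*\le K^{-1/2}$, and inserting this gives $w_*\le2/K$. Thus $|u_{\rm cell}|\le g/(4K)$ at the maximizer.

By Jensen's inequality, and by $e^u\le1+u+u^2$ for $|u|\le1$,
$$0\le\max f-\frac{\alpha^2}{2K^2}\max_{(s_{\mathsf c})}\Big|\sum_{\mathsf c}s_{\mathsf c}\Big|^2\le\frac{bg^2}{K^2}\le\frac\Delta2 .$$
A satisfying assignment makes the squared norm equal to $\sum_id_i^2$.

In the other case, fix any family $(s_{\mathsf c})$, and call a variable inconsistent if it receives both signs. Give every other variable its unique sign. Each violated clause contains an inconsistent variable, so the inconsistent variables have at least $\gamma_0m$ occurrences in total. Each of them contributes at most $(d_i-2)^2\le d_i^2-d_i$ to the squared norm. The squared norm is therefore at most $\sum_id_i^2-\gamma_0m$. ∎

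### 2) The control problem

The state has three parts: one coordinate per variable, one per scenario, and one additional coordinate. Let $C_3$ be a large integer and $\mu=l^5$. Take
$$\sigma=\operatorname{diag}\big((C_3K)^{-1}I,\ I,\ 1\big),\qquad M=\operatorname{diag}(I,\ \mu^4I,\ \mu^{-2}),$$
$$p_j=\big(\sqrt2\,y_j,\ l\mu^{-2}\mathbf e_{e(j)},\ p_j^{(3)}\big),$$
where $\mathbf e_e$ is the unit vector of scenario $e$. Assumption 1 holds for every $\kappa\ge(C_3K)^2$. We have
$$\Pi(t)=(M^{-1}+(1-t)I)^{-1},\qquad v_j=\Pi p_j,$$
and the initial scores are $-\frac12p_j'\Pi(0)p_j$ up to a known common constant. Choose $p_j^{(3)}=O(\mu\sqrt{\log l})$ so that, up to another known common constant, the initial scores are
$$z_j=\tfrac12|y_j|^2-b\log K\quad(j\ne0),\qquad z_0=f_1-\Delta.$$
Then $\Theta=O(\log l)$.

Dropping the centered common term in (3), we can write
$$\Phi(0,z)=\sup_q\mathbb E\max_j\Big(z_j+\int v_j\cdot dW-\tfrac12\|v_j-q\|^2\Big).\tag{16}$$
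Projecting $q(t)$ onto the convex hull of the $v_j(t)$ can only increase this expression. Since $\|v_j\|\le2l$, we may assume $\|q\|\le2l^2$. Changing each $v_j$ by at most $\iota\le1$ in $L^2$ therefore changes (16) by $O(l^2\iota)$. In particular, rounding the data to $O(\log l)$ bits has an effect $O(l^{-2})$.

Let $t_1=1-\mu^{-2}$. Up to an $L^2$ error $O(l/\mu)$, the function $v_j$ has the following form.

- On $[0,t_1]$, only its first part is nonzero, and it equals $\varphi(t)y_j$ for a scalar function $\varphi$ with $\|\varphi\|=1$.
- On $[t_1,1]$, only its second part is nonzero. It is a common scalar function times $\mathbf e_{e(j)}$, with squared norm $\Lambda\ge l^2/2$.

We make this replacement, at a cost $O(l^3/\mu)=O(l^{-2})$ in (16).

On $[t_1,1]$ the relevant noise is standard. Let $Y_e$ be the largest score in scenario $e$ at time $t_1$. The Hopf–Cole formula, in the variational form
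$$\sup_q\mathbb E\Big[F\Big(W+\int q\Big)-\tfrac12\|q\|^2\Big]=\log\mathbb Ee^{F(W)}$$
of [24], gives the continuation value
$$\log\mathbb E\max_e\exp(Y_e+\xi_e-\Lambda/2),$$
where the $\xi_e$ are independent $\mathcal N(0,\Lambda)$ variables. This is at most $\operatorname{lse}(Y)$. For a lower bound, restrict term $e$ to the event that $\xi_e$ is the largest. Under the exponential tilt by $\xi_e$, this event has probability at least $1-le^{-\Lambda/4}$. The continuation value is thus $\operatorname{lse}(Y)+O(l^{-2})$.

On $[0,t_1]$, removing the noise changes (16) by at most
$$\mathbb E\max_j\Big|\int_0^{t_1}v_j\cdot dW\Big|\le\frac{\sqrt{2bg\log(2l)}}{C_3K}\le\frac\Delta{100},$$
provided $C_3$ is large. Without noise, the best control has the form $q=\varphi(t)x$, and it gives the scores $z_j-\frac12|y_j-x|^2$ at time $t_1$. Regarding the value as a function $\Phi(z_0)$ of the score of alternative $0$, we obtain, uniformly in $z_0$,
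$$\Big|\Phi(z_0)-\max_x\log\big(e^{z_0-|x|^2/2}+e^{f(x)}\big)\Big|\le\frac\Delta{100}+O(l^{-2}).\tag{17}$$

### 3) Proof of Theorem 5

For (i), let $K$ be the largest power of two with $C_3K\le\sqrt\kappa$, and let $m$ be large. Then $n\le2l$, and $\Delta\to\infty$ as $m\to\infty$. By (17),
$$|\Phi(z_0)-\max(z_0,\max f)|\le\Delta/50\qquad\text{for all }z_0 .$$

Take $z_0=f_1-\Delta$, and use Lemma 9 and the subgradient property in Lemma 1(ii). If the formula is satisfiable, then $\Phi(z_0)\ge z_0+0.98\Delta$ and
$$\pi_0\le\frac{\Phi(z_0+\Delta)-\Phi(z_0)}{\Delta}\le0.04.$$
In the other case, $\Phi(z_0)\le z_0+0.02\Delta$ and
$$\pi_0\ge\frac{\Phi(z_0)-\Phi(z_0-\Delta/2)}{\Delta/2}\ge0.92.$$
Either approximation in (i) therefore decides the promise problem.

We have $l\le2^{20m/K}$, and the instance can be written down in time $l^{O(1)}$. An algorithm with running time $O(l^{c\sqrt\kappa})$ would thus decide the promise problem in time
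$$O\big(2^{40cC_3m}+2^{O(m/K)}\big).$$
For small $c$ and large $\kappa$, this contradicts Assumption 2.

For (ii), let $K=2^g$ be the least power of two with $gK\ge m$, so that $b=1$, and omit alternative $0$. The instance has size polynomial in $m$. By (17) with $z_0=-\infty$, the value is within $\Delta/100+O(l^{-2})$ of $\max f$. Since $\Delta\ge cg/l$, Lemma 9 shows that an approximation within $l^{-2}$ decides the NP-hard promise problem for all large $m$. ∎
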